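# Independent Learning in Constrained Markov Potential Games: A Short Primal Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jordan, Barakat and He (2024) introduced iProxCMPG, an algorithm with which the players of a constrained Markov potential game independently learn a constrained $\epsilon$-Nash equilibrium. Their two main theorems bound its complexity by $O(\epsilon^{-4})$ iterations with exact gradients and by $\tilde O(\epsilon^{-7})$ samples with estimated ones. We give a short proof of both, for the same algorithm and under the same assumptions. We turn the best feasible deviation of a player into an explicit comparison policy and insert it into a regret inequality for the inner loop. The Nash gap then appears directly in a telescoping sum, without exact proximal solutions, Lagrange multipliers or KKT conditions. With sampled feedback, the same argument applies after adding to the potential a penalty determined by the noise.

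## 1 INTRODUCTION

Agents that learn in a common environment often share a budget or a safety requirement. Constrained Markov games (Altman and Shwartz, 2000) model this by bounding the expected cost of the joint policy. When one potential function accounts for all unilateral changes in value, the game is a constrained Markov potential game (CMPG). Alatur et al. (2023) learn equilibria of CMPGs by letting the players update in turn. Jordan et al. (2024) removed the turn-taking: in their algorithm, all players update at once from their own observations.

The analysis of Jordan et al. follows a route from nonconvex optimization. The inner loop approximates an exact proximal step, and some step is short. A short step yields an approximate Karush–Kuhn–Tucker (KKT) point of the joint problem, and hence of each player's problem. Gradient domination and duality then give an equilibrium. None of these intermediate objects appears in the result, which leads to the following question:

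> *Can the progress of one outer iteration be bounded **directly** in terms of the Nash gap?*

We show that it can. Our contributions are the following.

- We derive the $O(\epsilon^{-4})$ iteration bound from two elementary lemmas. One constructs a comparison policy, and the other is a regret inequality.
- We derive the sample bound from the same two lemmas and a short treatment of the noise in the constraint test. This treatment also replaces a step of the original proof that we could not justify as written (Remark 3).
- We obtain slightly more than the original statements. The sample bound is $O(\epsilon^{-7})$ without logarithms, it controls the average Nash gap, and it does not depend on the slack of the initial policy.

*Table 1: Ingredients of the two proofs.*

| Task | Jordan et al. (2024) | This work |
|---|---|---|
| Inner loop | Convergence to the exact proximal solution | One regret inequality |
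| Use of Slater's condition | Strong duality and a multiplier bound | A substitution in that inequality |
| Outer loop | A short step, then joint KKT conditions | A telescoping sum |
| Nash gap | Playerwise KKT conditions, gradient domination, weak duality | One comparison policy |
| Noisy constraint test | Tail bounds in the inner-loop theorem | Clipping and a penalty |

**Related Works.** We know of no other proof of these two theorems. The ideas we borrow are listed below.

**Proximal and Switching Methods.** The switching method goes back to Polyak (1967), and Lan and Zhou (2020) study a stochastic version. Proximal schemes with a regularized constraint are analyzed through KKT or Fritz John conditions by Ma et al. (2020), Boob et al. (2023), and Jia and Grimmer (2022). Huang and Lin (2023) treat a single-loop variant. Our regret inequality is the weighted telescoping argument of Lacoste-Julien et al. (2012), which Ma et al. and Jia and Grimmer also apply to switching. Bounding the weight of the objective steps with a Slater point is likewise a known device (Grimmer and Li, 2023). A noisy test acts on average like the soft switching of Upadhyay et al. (2025). We have not seen our noise-dependent penalty elsewhere.

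**Hidden Convexity.** Comparing an iterate with a point slightly closer to the optimum in occupancy space is a known single-agent technique (Zhang et al., 2020; Fatkhullin et al., 2024). The work closest to ours in method is Fatkhullin et al. (2025), who use such points to analyze a constrained proximal method with a switching inner loop. They need a convex reformulation of the whole problem, whereas a CMPG in general has one only for each player separately. Our comparison policy is a playerwise, first-order form of this idea. It uses the reweighting behind gradient domination (Agarwal et al., 2021).

**Constrained Potential Games.** For static playerwise concave games with exact gradients, Jordan and Kamgarpour (2025) obtain $O(\epsilon^{-3})$ iterations with a log-barrier method. Their analysis also passes through KKT conditions.

## 2 PRELIMINARIES

There are $m$ players and $S$ states, and player $i$ has $A_i\le A_{\max}$ actions. An episode starts from a state drawn from $\mu$. A joint action $a$ in state $s$ produces $r_i(s,a)\in[0,1]$ for player $i$ and a common cost $c(s,a)\in[0,1]$. The episode then stops with probability $\kappa_{s,a}\ge\kappa=1-\gamma>0$, and otherwise continues according to a transition kernel. As in Jordan et al. (2024), players minimize.

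**Policies and Value Functions.** Let $\Pi=\prod_i\Pi^i$ be the set of joint stationary policies, with the Euclidean norm. We write $\pi_i(s)$ for the action distribution of player $i$ at $s$. The subset $\Pi^\xi=\prod_i\Pi^{i,\xi}$ is defined by $\pi_i(a_i|s)\ge\xi/A_i$. For every $\pi\in\Pi$, it contains
$$\pi^\xi:=(1-\xi)\pi+\xi\,\pi^{\rm unif}.$$

For $u\in\{r_1,\dots,r_m,c\}$, let $V_u(\pi)\in[0,1/\kappa]$ be the expected total of $u$ over an episode. Let $d^\pi(s)\ge\mu(s)$ be the expected number of visits to $s$. The mismatch coefficient is $D:=\max_\pi\|d^\pi/\mu\|_\infty$, with $0/0:=0$.

**Constrained MPGs.** There is a potential $\Phi$ with $\Phi(\pi')-\Phi(\pi)=V_{r_i}(\pi')-V_{r_i}(\pi)$ whenever $\pi'$ and $\pi$ differ only for player $i$. Thus $\nabla_{\pi_i}\Phi=\nabla_{\pi_i}V_{r_i}$. Changing one player at a time shows that $\max\Phi-\min\Phi\le m/\kappa$. A policy is *feasible* if $V_c(\pi)\le\alpha$.

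**Nash Equilibria.** Define
$$
\operatorname{gap}(\pi):=\max\Big(\{0\}\cup\big\{V_{r_i}(\pi)-V_{r_i}(\pi_i',\pi_{-i}) : i\le m,\ \pi_i'\in\Pi^i,\ V_c(\pi_i',\pi_{-i})\le\alpha\big\}\Big).
$$
A *constrained $\epsilon$-NE* is a feasible policy with gap at most $\epsilon$. A random policy is one *in expectation* if $\mathbb E V_c(\pi)\le\alpha$ and $\mathbb E\operatorname{gap}(\pi)\le\epsilon$.

**Independent Learning Protocol.** Player $i$ sees only the states, its own actions, and the realized values of $r_i$ and $c$. From one episode it estimates $V_c$ by the total cost. For $u\in\{r_i,c\}$, it estimates $\nabla_{\pi_i}V_u$ by
$$
\Big(\sum_l u(s_l,a_l)\Big)\sum_l\nabla_{\pi_i}\log\pi_i(a_{i,l}|s_l).\tag{1}
$$
The estimates $\hat V_c$ and $\hat\nabla_{\pi_i}V_u$ are averages over a batch of $B$ fresh episodes. All players obtain the same $\hat V_c$.

**Standard Facts.** We identify gradients and their estimates with their components parallel to $\Pi$. This affects neither projected steps nor inner products with differences of policies. The following facts are standard, and Appendix A.3 checks them for random stopping.

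- **(F1) Performance difference and policy gradient** (Kakade and Langford, 2002; Agarwal et al., 2021). Let $Q^\pi_{u,i}(s)\in[0,1/\kappa]^{A_i}$ be the vector of action values of player $i$ at $s$. For $\pi'=(\pi_i',\pi_{-i})$,
$$
\begin{aligned}
V_u(\pi')-V_u(\pi)&=\textstyle\sum_s d^{\pi'}(s)\,\langle Q^\pi_{u,i}(s),\pi_i'(s)-\pi_i(s)\rangle,\\
\langle\nabla V_u(\pi),\pi'-\pi\rangle&=\textstyle\sum_s d^{\pi}(s)\,\langle Q^\pi_{u,i}(s),\pi_i'(s)-\pi_i(s)\rangle.
\end{aligned}
$$
- **(F2) Regularity** (Leonardos et al., 2022). The gradients of $\Phi$ and $V_c$ have norm at most $\sqrt{mA_{\max}}/\kappa^2$ and are Lipschitz. We write $L$ for a common Lipschitz constant of these gradients. The value $2mA_{\max}/\kappa^3$ is always admissible.
- **(F3) Gradient estimates** (Daskalakis et al., 2020). On $\Pi^\xi$ with $\xi>0$, the estimate (1) is unbiased and has second moment at most $24A_{\max}^2/(\xi\kappa^4)$.
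- **(F4) Bernstein's inequality** (Vershynin, 2018, Section 2.8). There is an absolute constant $c_0>0$ such that $\mathbb P(|\hat V_c-V_c|>b)\le2\exp(-c_0\kappa^2b^2B)$ for $0<b\le1$.

## 3 THE INDEPENDENT ALGORITHM

We recall the algorithm of Jordan et al. (2024). With exact gradients, every estimate below equals the quantity it estimates.

> **Algorithm 1 (iProxCMPG).** Start from $\pi^{(0)}\in\Pi^\xi$. For $t=0,\dots,T-1$:
>
> 1. Set $\pi^{(t,0)}=\pi^{(t)}$.
> 2. For $k=0,\dots,K$, call $\pi^{(t,k)}$ *accepted* if $\hat V_c(\pi^{(t,k)})+\beta-\alpha\le\delta_k$, and *rejected* otherwise. Each player $i$ takes $u=r_i$ in the first case and $u=c$ in the second, and sets
> $$\pi_i^{(t,k+1)}=\mathcal P_{\Pi^{i,\xi}}\Big[\pi_i^{(t,k)}-\nu_k\hat\nabla_{\pi_i}V_u(\pi^{(t,k)})-\tfrac{\nu_k}{\eta}\big(\pi_i^{(t,k)}-\pi_i^{(t)}\big)\Big].$$
> 3. Draw a common index $\hat k$ among the accepted indices in $[\lfloor K/2\rfloor,K]$, with probability proportional to $\rho_k$. If there is none, let $\hat k=1$. Set $\pi^{(t+1)}=\pi^{(t,\hat k)}$.

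The last point $\pi^{(t,K+1)}$ is needed only in the analysis.

**Remark 1.** We read the printed pseudocode as the original analysis does in two places. The test in step 3 is the test of step 2, although the printed version omits $\beta-\alpha$. The batch gradient is the average of the unbiased estimates (1), although the printed version multiplies two batch averages.

## 4 CONVERGENCE ANALYSIS AND SAMPLE COMPLEXITY

Both assumptions are those of Jordan et al. (2024).

**Assumption 1.** $V_c(\pi^{(0)})<\alpha$.

**Assumption 2.** There is $\zeta>0$ such that for every $x\in\Pi$ with $V_c(x)<\alpha$, some $\bar y\in\Pi$ satisfies $V_c(\bar y)+L\|\bar y-x\|^2\le\alpha-\zeta$.

We may assume $\zeta\le1$ and $\epsilon\le1$. The notation $O(\cdot)$ hides deterministic factors polynomial in $m,S,A_{\max},D,1/\kappa,1/\zeta$ and $L^{\pm1}$. We set $\beta=\epsilon/C$, where $C$ is a sufficiently large polynomial in these quantities, and choose
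$$
\begin{gathered}
\eta=\frac1{2L},\qquad \delta_k=0,\qquad T=n:=\lceil\beta^{-2}\rceil,\qquad K=2(n-1),\qquad \nu_0=0,\\
\rho_k=j,\quad \nu_k=\frac4{L(j+1)}\qquad\text{for } k=n-2+j,\quad 1\le j\le n.
\end{gathered}\tag{2}
$$
The remaining step sizes are arbitrary. Since $\nu_0=0$, the fallback $\hat k=1$ leaves the policy unchanged.

**Exact Gradients Case.**

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $D<\infty$. Run Algorithm 1 with exact values and gradients, the parameters (2), and $\xi=0$. Then every $\pi^{(t)}$ is feasible and*
$$
\frac1T\sum_{t=1}^T\mathbb E\operatorname{gap}(\pi^{(t)})\le\epsilon.\tag{3}
$$
*In particular, some $\pi^{(t)}$ with $1\le t\le T$ is a constrained $\epsilon$-NE in expectation. The total number of iterations is $O(\epsilon^{-4})$.*

*Proof idea.* A move of size $O(\beta)$ toward the best feasible deviation lowers the potential by $\beta\operatorname{gap}(\pi^{(t)})-O(\beta^2)$. It violates the tightened constraint by only $O(\beta^2)$. The inner loop does as well as this move up to $O(1/K)=O(\beta^2)$, and summing over $t$ gives (3). The full proof is in Appendix A.1.

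**Remark 2.** The expectation is over the indices $\hat k$, as in the formal restatement of Theorem 1 in the appendix of Jordan et al. A high-probability version follows. By Markov's inequality, $T$ outer iterations from any strictly feasible start contain a constrained $2\epsilon$-NE with probability at least $1/2$. The outer iterates stay strictly feasible, so $qT$ iterations contain one with probability at least $1-2^{-q}$.

**Finite Sample Case.**

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $D<\infty$. Run Algorithm 1 with sampled estimates, the parameters (2), $\xi=\beta$ and $B=\lceil\beta^{-3}\rceil$. Then (3) holds, and $\mathbb E V_c(\pi^{(t)})\le\alpha$ for every $t\le T$. In particular, some $\pi^{(t)}$ with $1\le t\le T$ is a constrained $\epsilon$-NE in expectation. The total number of episodes is $O(\epsilon^{-7})$, each of expected length at most $1/\kappa$.*

*Proof idea.* A test that accepts with probability $p$ weighs the constraint against the potential in the ratio $(1-p)/p$. We add to the potential a convex penalty whose slope is this ratio, truncated at a constant. The argument for Theorem 1 then applies to the sum. The full proof is in Appendix A.2.

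**Remark 3.** The descent step of Jordan et al. (their Lemma 2, reused as Lemma 6) treats $\pi^{(t)}$ as feasible for the next proximal problem. This requires $V_c(\pi^{(t)})\le\alpha-\beta$, while their inner-loop guarantee gives $\mathbb E V_c(\pi^{(t)})\le\alpha$. The discrepancy has order $\beta$, and the progress per iteration has order $\beta^2$. Removing it through larger batches alone would suggest $B\approx\beta^{-4}$ and a total of $\epsilon^{-8}$. The penalty makes these discrepancies telescope instead.

## 5 CONCLUSION

Both guarantees for iProxCMPG follow from one regret inequality evaluated at two policies. A Slater point shows that enough inner iterates are accepted. A reweighted best response shows that they make progress proportional to the Nash gap. We leave open whether the same argument can handle smaller batches or costs that differ between players.

# Supplementary Materials

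## A PROOFS FOR SECTION 4

**Notation.** Put $f:=\Phi-\min\Phi$ and $g:=V_c+\beta-\alpha$, so that strict feasibility means $g<\beta$. For one outer iteration, write $x=\pi^{(t)}$, $x^+=\pi^{(t+1)}$, and
$$
F(y):=f(y)+L\|y-x\|^2,\qquad G(y):=g(y)+L\|y-x\|^2.
$$
By (F2), both functions are $L$-strongly convex and $3L$-smooth. Fix $M\ge1$ with $M=O(1)$ that bounds the diameter of $\Pi$ and also $F$, $\|\nabla F\|$ and $\|\nabla G\|$ on $\Pi$, for every $x$. Set
$$\theta:=\frac{\zeta}{6M}.$$
"For small $\beta$" means for $\beta$ below an inverse polynomial in the problem parameters. In particular, we assume $\xi\le\beta\le\min\{1/D,\ \zeta/(6M^2)\}$. When summing over $t$, we run one extra outer iteration in the analysis to define $\pi^{(T+1)}$.

### A.1 Proof of Theorem 1: Exact Gradients Case

The two lemmas of this section apply to both exact and sampled feedback. The first constructs the comparison policy.

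**Lemma 1.** *For every feasible $x\in\Pi^\xi$ there is $y\in\Pi^\xi$ with*
$$
F(y)\le f(x)-\beta\operatorname{gap}(x)+O(\beta^2),\qquad G(y)\le(1-\beta)g(x)+O(\beta^2).
$$

*Proof.* Let $x'=(x_i',x_{-i})$ be a feasible deviation attaining $\operatorname{gap}(x)$. Define $\bar x=(\bar x_i,x_{-i})$ by
$$
\bar x_i(s):=x_i(s)+\frac{d^{x'}(s)}{D\,d^x(s)}\big(x_i'(s)-x_i(s)\big).
$$
Since $d^{x'}\le D\mu\le Dd^x$, the coefficient lies in $[0,1]$, so $\bar x\in\Pi$. By (F1),
$$D\langle\nabla V_u(x),\bar x-x\rangle=V_u(x')-V_u(x).$$
Taking $u=r_i$ and $u=c$ gives
$$
D\langle\nabla f(x),\bar x-x\rangle=-\operatorname{gap}(x),\qquad D\langle\nabla g(x),\bar x-x\rangle\le\beta-g(x).\tag{4}
$$
Let $y:=x+D\beta(\bar x^\xi-x)\in\Pi^\xi$. Smoothness and $\|\bar x^\xi-\bar x\|\le M\beta$ yield
$$
F(y)\le f(x)+D\beta\langle\nabla f(x),\bar x-x\rangle+\big(D+\tfrac32LD^2\big)M^2\beta^2 .
$$
The same bound holds with $G,g$ in place of $F,f$. Substituting (4) finishes the proof. ∎

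We next consider the second half of the inner loop. For $1\le j\le n$, let $z_j:=\pi^{(t,n-2+j)}$. Let $I_j$ be the indicator that $z_j$ is accepted, and let $e_j$ be the error of the joint gradient estimate used at $z_j$. Define
$$
w_j:=\frac{2j}{n(n+1)},\qquad W:=\sum_jw_jI_j,\qquad R:=\frac{8M^2}{Ln}+\frac3L\sum_jw_j\|e_j\|^2 .
$$
The weights $w_j$ sum to one. If $W>0$, then $x^+=z_j$ with probability $w_jI_j/W$. If $W=0$, then $x^+=x$.

**Lemma 2.** *In every realization and for every $y\in\Pi^\xi$,*
$$
\sum_jw_j\Big[I_j\big(f(z_j)-F(y)\big)+(1-I_j)\big(g(z_j)-G(y)\big)+L\|z_j-x\|^2\Big]\le R.\tag{5}
$$
*If moreover $g(x)<\beta$, $R\le\zeta/4$, and $g(z_j)\ge-\beta$ for all rejected $z_j$, then $W\ge\theta$.*

*Proof.* Let $H_j=F$ if $I_j=1$ and $H_j=G$ otherwise. The bracket in (5) equals $H_j(z_j)-H_j(y)$. The players share the test, $\nabla_{\pi_i}\Phi=\nabla_{\pi_i}V_{r_i}$, and $\Pi^\xi$ is a product set. Their updates therefore combine into
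$$
z_{j+1}=\mathcal P_{\Pi^\xi}\big[z_j-\nu(\nabla H_j(z_j)+e_j)\big],\qquad\nu=\frac4{L(j+1)}\le\frac2L.
$$
Put $\Delta_j:=\|z_j-y\|^2$. Since projection is nonexpansive,
$$
\langle\nabla H_j(z_j)+e_j,z_j-y\rangle\le\frac{\Delta_j-\Delta_{j+1}}{2\nu}+\nu\big(M^2+\|e_j\|^2\big).
$$
By strong convexity and Young's inequality, the left side is at least $H_j(z_j)-H_j(y)+\frac L4\Delta_j-\frac1L\|e_j\|^2$. Hence
$$
H_j(z_j)-H_j(y)\le\frac L8\big[(j-1)\Delta_j-(j+1)\Delta_{j+1}\big]+\frac{4M^2}{L(j+1)}+\frac3L\|e_j\|^2 .
$$
Multiply by $w_j$ and sum. The first terms telescope to a nonpositive number, which proves (5).

For the second claim, take $\bar y$ from Assumption 2 and put $y=\bar y^\xi$. Then $G(y)\le\beta-\zeta+M^2\beta$. Every rejected $z_j$ thus has
$$g(z_j)-G(y)\ge\zeta-3M^2\beta\ge\zeta/2.$$
Also $f(z_j)-F(y)\ge-M$. So (5) gives $-MW+(1-W)\zeta/2\le\zeta/4$, that is, $W\ge\zeta/(4M+2\zeta)\ge\theta$. ∎

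**Proof of Theorem 1.** Here $e_j=0$, so $R=O(\beta^2)$, which is at most $\zeta/4$ for small $\beta$. Accepted points have $g\le0$ and rejected points have $g>0$. By Assumption 1, Lemma 2 and induction, $W\ge\theta$ in every outer iteration, and $g(\pi^{(t)})\le0$ for all $t\ge1$.

Fix $t\ge1$ and take $y$ from Lemma 1. Then $G(y)\le O(\beta^2)$, so (5) gives
$$W\big(\mathbb E[f(x^+)\mid x]-F(y)\big)\le O(\beta^2).$$
Dividing by $W\ge\theta$ and using the bound on $F(y)$,
$$
\mathbb E[f(x^+)\mid x]\le f(x)-\beta\operatorname{gap}(x)+O(\beta^2).
$$
Since $0\le f\le M$, summing over $t=1,\dots,T$ bounds the average expected gap by $M/(\beta T)+O(\beta)=O(\beta)$. This is at most $\epsilon$ for $C$ large enough. The number of iterations is $T(K+1)=O(\epsilon^{-4})$. ∎

### A.2 Proof of Theorem 2: Finite Sample Case

**Notation.** Let $N_\pi$ be the error $\hat V_c(\pi)-V_c(\pi)$ clipped to $[-\beta/2,\beta/2]$. Define
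$$
p_\pi(v):=\mathbb P(v+N_\pi\le0),\qquad
\psi_\pi(b):=\int_{-\infty}^b\Big(\frac1{\max\{p_\pi(v),\theta\}}-1\Big)dv .
$$
The function $p_\pi$ is nonincreasing. It equals $1$ for $v\le-\beta/2$ and $0$ for $v>\beta/2$. So $\psi_\pi$ is convex, vanishes for $b\le-\beta/2$, and has slopes in $[0,\Lambda]$, where $\Lambda:=1/\theta-1$. The role of $f$ will be played by
$$
\Psi(\pi):=f(\pi)+\psi_\pi(g(\pi)).
$$
Since $\Lambda\beta\le1$, we have $0\le\Psi\le3M$ on feasible policies.

We first show that nearby policies have similar noise.

**Lemma 3.** *For all $\pi,x\in\Pi$,*
$$\omega(\pi,x):=\int|p_\pi(v)-p_x(v)|\,dv=O\Big(\sqrt{\|\pi-x\|/B}\Big).$$

*Proof.* Run an episode under $\pi$ and one under $x$ from the same initial state. Couple their joint actions maximally and use the same transitions until the actions first differ. Afterwards, run them independently.

At each common step, they separate with probability at most $\frac12\sqrt{mA_{\max}}\|\pi-x\|$. The expected number of common steps is at most $1/\kappa$. Given separation, each remaining total cost has second moment at most $2/\kappa^2$. The total costs $X,X'$ therefore satisfy
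$$\mathbb E(X-X')^2\le2\sqrt{mA_{\max}}\,\kappa^{-3}\|\pi-x\|.$$
Form the two batches from $B$ independent such pairs. Since clipping is $1$-Lipschitz,
$$
\omega(\pi,x)\le\mathbb E\int\big|\mathbf 1_{v+N_\pi\le0}-\mathbf 1_{v+N_x\le0}\big|\,dv=\mathbb E|N_\pi-N_x|\le\sqrt{\operatorname{Var}(X-X')/B}.\qquad∎
$$

The next lemma says that, on average, the rejected steps pay for the penalty on the accepted ones. Let
$$\ell_x:=\sup\{v:p_x(v)\ge\theta\}\in[-\beta/2,\beta/2].$$

**Lemma 4.** *Let $\pi,x\in\Pi$, $b\in\mathbb R$, $\ell\le\ell_x$ and $p=p_\pi(b)$. Then*
$$
p\big(\psi_\pi(b)-\psi_x(\ell)\big)-(1-p)(b-\ell)\le2\omega(\pi,x)/\theta^2 .
$$

*Proof.* Write $\omega=\omega(\pi,x)$ and $\bar p=\max\{p,\theta\}$. Since $1/\bar p-1$ is a subgradient of $\psi_\pi$ at $b$,
$$
p\big(\psi_\pi(b)-\psi_\pi(\ell)\big)-(1-p)(b-\ell)\le(1-p/\bar p)(\ell-b).
$$
The right side is positive only if $p<\theta$ and $b<\ell$. In that case $p_x-p_\pi\ge\theta-p$ on $(b,\ell)$, so the right side equals $(\theta-p)(\ell-b)/\theta\le\omega/\theta$.

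Finally, $|\psi_\pi(\ell)-\psi_x(\ell)|\le\omega/\theta^2$, because $q\mapsto1/\max\{q,\theta\}$ is $\theta^{-2}$-Lipschitz. ∎

**Proof of Theorem 2.** We first analyze the *clipped run*, in which the test at $\pi$ is $g(\pi)+N_\pi\le0$. Step 3 returns to the actual algorithm.

In the clipped run, accepted points have $g\le\beta/2$ and rejected points have $g>-\beta/2$. Each $x^+$ is accepted or equals $x$, so all outer iterates are strictly feasible. By Lemma 2, $W\ge\theta$ whenever $R\le\zeta/4$.

**Step 1: Error terms.** Condition on $x$ and take $y$ from Lemma 1. Let $\ell$ be the point of $[-\beta/2,\ell_x]$ nearest to $G(y)$. The slope of $\psi_x$ is $0$ to the left of this interval and $\Lambda$ to its right, so
$$
\psi_x(G(y))=\psi_x(\ell)+\Lambda\big(G(y)-\ell\big)_+.\tag{6}
$$
Let $\mathbb E_j$ denote expectation given the history before the batch at $z_j$ is drawn. Define
$$
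Z_j:=I_j\big(\psi_{z_j}(g(z_j))-\psi_x(\ell)\big)-(1-I_j)\big(g(z_j)-\ell\big),\qquad U:=\sum_jw_j(Z_j-\mathbb E_jZ_j).
$$
We need three bounds.

- We have $\mathbb E_jI_j=p_{z_j}(g(z_j))$. Lemmas 3 and 4 and Young's inequality with exponents $4$ and $4/3$ give
$$
\mathbb E_jZ_j\le O(\beta^{3/2})\,\|z_j-x\|^{1/2}\le L\|z_j-x\|^2+O(\beta^2).\tag{7}
$$
- If $|g(z_j)|>\beta/2$, the outcome of the test is certain and $Z_j=\mathbb E_jZ_j$. Otherwise, the two possible values of $Z_j$ differ by at most $\Lambda\beta+\beta=\beta/\theta$. Martingale differences are orthogonal and $\sum_jw_j^2\le2/n$, so $\mathbb E|U|\le(\beta/\theta)\sqrt{2/n}=O(\beta^2)$.
- Whatever the outcome of the test, $\|e_j\|^2$ is at most the sum of the squared errors of the estimates of $\nabla f$ and $\nabla g$. By (F3), $\mathbb E\|e_j\|^2=O(1/(\xi B))=O(\beta^2)$. Hence $\mathbb ER=O(\beta^2)$, even though the test and the gradients share a batch.

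**Step 2: Descent.** Add $\sum_jw_jZ_j$ to both sides of (5) and apply (7). The terms $L\|z_j-x\|^2$ cancel, leaving
$$
\sum_jw_jI_j\big(\Psi(z_j)-F(y)-\psi_x(\ell)\big)-(1-W)\big(G(y)-\ell\big)\le R+|U|+O(\beta^2).\tag{8}
$$
Let $\bar\Psi$ be the mean of $\Psi(x^+)$ over the draw of $\hat k$.

If $R\le\zeta/4$, then $W\ge\theta$ and so $1-W\le\Lambda W$. By (6), the left side of (8) is then at least $W\big(\bar\Psi-F(y)-\psi_x(G(y))\big)$. If $R>\zeta/4$, then $\bar\Psi\le3M\le2R/\theta$. Since $F$ and $\psi_x$ are nonnegative, both cases give
$$
\bar\Psi\le F(y)+\psi_x(G(y))+(2R+|U|)/\theta+O(\beta^2).
$$
The function $\psi_x$ is nondecreasing, $\Lambda$-Lipschitz and convex, and $\psi_x(0)\le\Lambda\beta/2$. Lemma 1 therefore gives
$$
\psi_x(G(y))\le(1-\beta)\psi_x(g(x))+\beta\psi_x(0)+O(\beta^2)\le\psi_x(g(x))+O(\beta^2).
$$
Taking expectations and using the bound on $F(y)$,
$$
\mathbb E[\Psi(x^+)\mid x]\le\Psi(x)-\beta\operatorname{gap}(x)+O(\beta^2).
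$$
Summing over $t=1,\dots,T$ bounds the average expected gap of the clipped run by $3M/(\beta T)+O(\beta)=O(\beta)$.

**Step 3: Feasibility and removal of the clipping.** For small $\beta$, Markov's inequality gives $R\le\zeta/4$ in the first outer iteration with probability at least $1/2$. On this event, $\pi^{(1)}$ and all later outer iterates are accepted points, so they have $V_c\le\alpha-\beta/2$. Outside it they are still feasible. Thus $\mathbb EV_c(\pi^{(t)})\le\alpha-\beta/4$ for $t\ge1$ in the clipped run.

Use the same randomness for the actual and clipped runs. They agree until some estimate of $V_c$ errs by more than $\beta/2$. By (F4), this happens with probability at most
$$
2T(K+1)\exp\Big(-\frac{c_0\kappa^2}{4\beta}\Big)\le\frac{\kappa\beta}4 ,
$$
where the inequality holds once $\beta$ is at most a small absolute constant times $\kappa^3$.

Both $V_c$ and the gap take values in $[0,1/\kappa]$, so their expectations differ between the two runs by at most $\beta/4$. The actual run therefore has $\mathbb EV_c(\pi^{(t)})\le\alpha$ and satisfies (3) for $C$ large enough. It uses $T(K+1)B=O(\epsilon^{-7})$ episodes. ∎

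### A.3 Verification of the Standard Facts

Let $P_\pi$ be the state transition matrix including survival, so that its row sums are at most $1-\kappa$. Let $u_\pi$ be the vector of expected one-step values. The state values are $\mathbf V_\pi=(I-P_\pi)^{-1}u_\pi$, and $d^\pi=\mu^\top(I-P_\pi)^{-1}$.

**(F1).** Multiply the identity
$$\mathbf V_{\pi'}-\mathbf V_\pi=(I-P_{\pi'})^{-1}\big[u_{\pi'}-u_\pi+(P_{\pi'}-P_\pi)\mathbf V_\pi\big]$$
by $\mu^\top$ to get the first formula. Letting $\pi'\to\pi$ along a segment gives the second.

**(F2).** The gradient bound follows from (F1) and $\sum_sd^\pi(s)\le1/\kappa$. For a direction $h$, put $|h|:=\sum_i\max_s\|h_i(s)\|_1\le\sqrt{mA_{\max}}\|h\|$. The joint action distribution is multilinear in the players' policies, so its first and second directional derivatives have $\ell_1$-norm at most $|h|$ and $|h||h'|$. Differentiating $\mathbf V_\pi=u_\pi+P_\pi\mathbf V_\pi$ once and twice gives
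$$
\|\partial_h\mathbf V_\pi\|_\infty\le\frac{|h|}{\kappa^2},\qquad
\|\partial_h\partial_{h'}\mathbf V_\pi\|_\infty\le\frac{|h||h'|}{\kappa}\Big(\frac1\kappa+\frac{2(1-\kappa)}{\kappa^2}\Big)\le\frac{2|h||h'|}{\kappa^3}.
$$
The same bounds hold for $\Phi$, since $\partial_h\Phi=\sum_i\partial_{h_i}V_{r_i}$ and $\sum_i|h_i|=|h|$.

**(F3).** Unbiasedness is the likelihood-ratio identity. Let $\tau$ be the episode length. Given any history, the remaining length is stochastically dominated by a geometric variable $\Gamma\ge1$ with parameter $\kappa$. The squared norm of (1) is at most $\tau^3\sum_{l<\tau}\pi_i(a_{i,l}|s_l)^{-2}$, whose expectation is at most
$$
\frac{A_{\max}^2}{\xi}\sum_{l\ge0}(1-\kappa)^l\,\mathbb E(l+\Gamma)^3=\frac{A_{\max}^2}{\xi}\,\mathbb E\Gamma^4\le\frac{24A_{\max}^2}{\xi\kappa^4}.
$$

**(F4).** The total cost of an episode lies in $[0,\tau]$, so its sub-exponential norm is at most an absolute constant times $1/\kappa$. Bernstein's inequality for averages of independent sub-exponential variables gives the stated bound.
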